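# Minimax Regret for Online Supervised Learning with Distributed Features over Multiagent Networks

Claude

*Autonomous unpublished manuscript*

We study online learning of a linear model whose features are split among the agents of a directed, time-varying network. An, He, Hu, and Liu stated an $O(\sqrt T)$ regret bound for this problem. We determine the optimal regret. Suppose that information crosses the network in $\Delta$ steps and that $M$ steps are available per sample, and put $\tau=\lceil\Delta/M\rceil$. The minimax regret is of order $\sqrt{\tau T}$ without regularization and $(\tau/\lambda)\log(1+\lambda\sqrt{T/\tau})$ with regularization weight $\lambda$. For smooth losses such as the logistic loss, one-bit messages attain these rates, with no further dependence on the number of agents. For nonsmooth losses, no fixed message length suffices: the optimal dependence on $T$ becomes $\sqrt{T\log\log T}$ and $\log T\log\log T$, respectively.

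## 1. Introduction

In a sensor network or a consortium of institutions, different agents often record different attributes of the same event. Each agent can then maintain one block of a linear model. Its gradient, however, depends on an inner product to which all agents contribute, so learning requires communication.

Ying, Yuan, and Sayed [2] treated the batch problem. An et al. [1] formulated the online problem and proposed distributed feature online gradient descent (DFOG), which runs $M$ consensus steps on every sample. Their Theorem 1 states an $O(\sqrt T)$ bound for each agent. For $N$ agents, connectivity period $B$, and minimum edge weight $\zeta$, its consensus term carries the factor $(1-\zeta/4N^2)^{M/B-2}$, which becomes small only when $M$ is of order $N^2B/\zeta$. No lower bound is given. Moreover, for fixed $M$ the consensus error can make the network regret of DFOG linear (Section 5).

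The closest later work that we know is that of Wang and Xu [3]. They obtain $O(\sqrt T)$ regret with a fusion center, and a fixed quantization error adds a term linear in $T$ to their bound. Methods for nonseparable costs [4, 5] exchange full-dimensional vectors and assume that each agent can evaluate its own partial derivatives. In the data-parallel setting, regret that is optimal up to logarithmic factors is known on fixed undirected graphs, with exact [6] and compressed [7] messages. These last four works rely on local gradient evaluations, which are unavailable when the features are split.

This paper makes three contributions.

(1) We find the minimax regret up to an absolute constant, jointly in the horizon, the regularization weight, the number $M$, and the network. The result holds on every fixed strongly connected digraph, and in the worst case over the time-varying networks of [1]. With a quadratic regularizer, the regret is logarithmic in $T$.

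(2) For smooth losses, we attain this rate with a message length that does not depend on $T$, $N$, or the dimension. The agents need not know the graphs.

(3) For general convex Lipschitz losses and any fixed message length, we prove that the optimal dependence on $T$ is $\sqrt{T\log\log T}$, or $\log T\log\log T$ with regularization.

Section 2 sets up the model, Section 3 gives the algorithm, and Section 4 states its guarantees and the lower bounds. Section 5 contains two examples and Section 6 concludes. The proofs are in the Appendix.

*Notation and terminology:* $\|\cdot\|$ is the Euclidean norm, $z^\pm=\max(\pm z,0)$, and $\log$ is the natural logarithm. We write $Q'$ for the right derivative of $Q(z;y)$ in $z$. The letter $c$ denotes a positive absolute constant that may change between occurrences.

## 2. Problem Formulation

There are $N\ge2$ agents. In round $t=1,\dots,T$, agent $i$ chooses its parameter block $\omega_{t,i}$. It then observes its feature block $x_{t,i}$ and the label $y_t\in\{-1,1\}$. The round ends with $M$ synchronous communication steps. Each step has its own directed graph, and one message passes along each edge. A *journey* is a path whose edges are used at strictly increasing steps.

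**Assumption 1.** Any $\Delta$ consecutive steps contain a journey from each agent to each other agent.

On a fixed strongly connected graph, $\Delta$ can be the diameter. Call a network *$B$-connected* if, as in [1], the union of the graphs in each successive window of $B$ steps is strongly connected. Then $\Delta=NB$ is valid, because each full window extends a broadcast to at least one new agent.

Let $\omega_t$ and $x_t$ be the stacked vectors. The cost and the network regret are

$$L_t(\omega)=Q(\langle\omega,x_t\rangle;y_t)+\frac\lambda2\|\omega\|^2,\qquad \mathrm{Reg}^T=\sum_{t=1}^TL_t(\omega_t)-\min_{\|u\|\le U}\sum_{t=1}^TL_t(u).\tag{1}$$

**Assumption 2.** Each $Q(\cdot;y)$ is convex and $C$-Lipschitz, and $\|x_t\|\le R$. With $G=CR$, we have $0\le\lambda\le G/U$.

The last condition loses nothing. If $\lambda>0$, the unconstrained minimizer has norm at most $G/\lambda$, so $U=G/\lambda$ already covers all comparators. The next assumption is used only where stated.

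**Assumption 3.** Each $Q(\cdot;y)$ is $C^4$, and for some $\kappa\ge1$ we have $|Q^{(j+1)}|\le C(\kappa/(UR))^j$ for $j=1,2,3$.

The data and the graphs are arbitrary but fixed in advance. The agents know the loss, the horizon, and the constants above. They have private randomness and a common random seed, and the lower bounds allow both.

Our rates are expressed through

$$\Phi(\tau)=\frac{G^2\tau}{\lambda}\log\Big(1+\frac{\lambda U}{G}\sqrt{\frac T\tau}\Big),\qquad\text{with }\Phi(\tau)=GU\sqrt{\tau T}\text{ for }\lambda=0.\tag{2}$$

This function is increasing, and $\Phi(s\tau)\le s\Phi(\tau)$ for $s\ge1$.

*Remark 1.* Replace $\omega$, $x$, $Q(z;y)$, and $\lambda$ by $\omega/U$, $x/R$, $Q(URz;y)/(GU)$, and $\lambda U/G$. This divides both (1) and (2) by $GU$ and preserves $\kappa$. The algorithm, the lemmas, and all proofs therefore use $C=R=U=1$ and $0\le\lambda\le1$.

## 3. Sampled Distributed Feature Online Gradient Descent Algorithm

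The agents divide time into blocks and process one random sample from each block. The processing is done by a routine with the following properties.

**Definition 1.** Let $\tau$ be a positive integer and $V\ge1$. A *$(\tau,V)$-routine* starts with agent $i$ holding $(\omega_i,x_i,y)$, where $\|\omega_i\|\le1$ and $\|x\|\le1$. It ends after a commonly known random number $\ell$ of rounds, with agent $i$ holding block $g_i$ of a vector $g$. We require $\mathbb E\ell^2\le\tau^2$ and, for some function $P\ge0$ and all $\|u\|\le1$,

$$\langle\mathbb Eg,\omega-u\rangle\ge Q(\langle\omega,x\rangle;y)-Q(\langle u,x\rangle;y)+P(\omega)-\frac2T,\qquad \mathbb E\|g\|^2\le V(1+P(\omega)).\tag{3}$$

If $\tau>T$, the agents always play $0$. Otherwise they run Algorithm 1 with

$$\nu=\min\{\sqrt{T/\tau},1/\lambda\},\qquad\alpha=36V\tau\nu,\qquad\mu_k=\frac1{\alpha+\lambda\tau k^+/2}.$$

> **Algorithm 1: Sampled DFOG for agent $i$.**
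>
> (1) Set $w_{1,i}=w_{2,i}=0$. Block 1 has $\tau$ rounds.
>
> (2) Play $w_{k,i}$ throughout block $k$, and let $n_k$ be its length. Retain one uniformly random sample of the block, by reservoir sampling with the common seed.
>
> (3) During block $k+1$, run the routine on $w_k$ and that sample to obtain $g_{k,i}$. Block $k+1$ lasts $\max(\tau,\ell)$ rounds, unless round $T$ is reached first.
>
> (4) Put $d_{k,i}=n_k(g_{k,i}+\lambda w_{k,i})$. Let $w_{k+2,i}$ be the projection of $w_{k+1,i}-\mu_kd_{k,i}$ onto the unit ball.

Blocking is standard in decentralized learning [6, 7]. The update combines delayed gradients [8] with step sizes for strongly convex costs [9].

We give three routines. Write $z_i=\langle\omega_i,x_i\rangle$ and $z=\sum_iz_i$. In a *flood*, every agent repeatedly transmits the OR of its own bit and all bits it has received. After $\Delta$ steps, all agents know the OR of the initial bits. Messages of $b$ bits carry $b$ floods in parallel.

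**Routine A (smooth loss, bit messages).** Agent $i$ independently sets three bits to $1$ with probabilities $1-e^{-z_i^+}$, $1-e^{-z_i^-}$, and $1-e^{-\|\omega_i\|^2}$. The complements of the three flooded ORs form a vector $Z\in\{0,1\}^3$ with mean

$$p=\big(e^{-\sum_iz_i^+},\ e^{-\sum_iz_i^-},\ e^{-\|\omega\|^2}\big).$$

This is a one-bit form of summation by exponential minima [10].

Fix a $C^3$ function $\chi$ on $[0,1]$ that equals $-\log$ on $[e^{-2},1]$. Fix also a $C^3$ function $\vartheta:[0,1]\to[0,1]$ that equals $1$ on $[0,e^{-4}]$ and $0$ on $[e^{-1},1]$. Define

$$F_1(p)=Q'(\chi(p_1)-\chi(p_2);y),\qquad F_2(p)=\vartheta(p_3).$$

Put $m=\lceil\kappa^2\rceil$, and draw a common level $l\ge0$ with probability $\pi_l=\frac56\,6^{-l}$. From independent copies of $Z$, form two averages $Y_1,Y_2$ of $m$ copies each and four averages $Z_1,\dots,Z_4$ of $2^lm$ copies each. Let $\bar Z=\frac14\sum_jZ_j$. For $F\in\{F_1,F_2\}$, set

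$$\begin{aligned}W_l&=2F(\bar Z)-\frac12\sum_{j<k}F\Big(\frac{Z_j+Z_k}2\Big)+\frac14\sum_jF(Z_j),\\ \widehat F&=2F\Big(\frac{Y_1+Y_2}2\Big)-F(Y_1)+\frac{W_l}{\pi_l}.\end{aligned}\tag{4}$$

The output is $g_i=\widehat F_1x_i+6\widehat F_2\omega_i$.

*Remark 2.* Estimator (4) combines randomized multilevel estimation [11, 12] with Richardson extrapolation, in the spirit of [13]. Multilevel debiasing of compressed gradients appears in [14]. Here the extrapolation gives both the output and the running time a bounded second moment. The term containing $\widehat F_2$ replaces projection onto the global ball, which no agent can compute alone.

**Routine B (any loss, real messages).** The agents compute $z$ exactly and output $g_i=Q'(z;y)x_i$. With $q$ real numbers per message, they broadcast the $z_i$ in groups of $q$, which takes $\lceil N/q\rceil\Delta$ steps. On a fixed known graph, one number per message and $2\Delta$ steps suffice: add along a shortest-path tree directed toward agent 1, then broadcast the sum.

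**Routine C (any loss, one-bit messages).** Let $\hat z=\sum_i\lfloor NTz_i\rfloor/(NT)$, and draw a common $\xi$ uniformly from $[-1,1]$. Let $\sigma=1$ if $Q'(\hat z;y)>\xi$, and $\sigma=-1$ otherwise. Since $Q'$ is nondecreasing, $\sigma$ records whether $\sum_i\lfloor NTz_i\rfloor$ exceeds a commonly known integer of magnitude at most $N^2T+1$.

The agents test this by Viola's protocol (Lemma 3(i) below), using one flood for each bit of the protocol. Let $\sigma_r$ be the majority answer of the first $2r+1$ independent runs. They draw a common $l\ge0$ with $\Pr(l\ge r)=2^{-r}$ and output $g_i=sx_i$, where

$$s=\sigma_0+\sum_{r=1}^l2^r(\sigma_r-\sigma_{r-1}).\tag{5}$$

## 4. Algorithm Analysis

### 4.1. Convergence Analysis

The first lemma converts a routine into a regret bound. The second controls estimator (4).

**Lemma 1.** *Under Assumption 2, Algorithm 1 with a $(\tau,V)$-routine satisfies $\mathbb E\,\mathrm{Reg}^T\le103V\Phi(\tau)$.*

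**Lemma 2.** *Under Assumptions 1–3, $\mathbb E\widehat F=F(p)$ and $\mathbb E\widehat F^2\le c$ for $F\in\{F_1,F_2\}$.*

We also use two published results.

**Lemma 3.**

*(i) (Viola [15].) Let $N$ be fixed, and let $N$ players each hold an integer in $[-2^n,2^n]$. A public-coin protocol that broadcasts $O(\log n)$ bits decides whether their sum is positive, with error at most $1/100$ on every input.*

*(ii) (Braverman and Weinstein [16, Corollary 2].) There is an absolute $c_0>0$ such that, for every large $n$, some distribution $\mathcal D_n$ on pairs $(X,Y)$ of $n$-bit integers has the following property. Every two-party randomized protocol that decides whether $X>Y$ with error at most $1/10$ under $\mathcal D_n$ has information cost*

$$I(\Pi;X\mid Y)+I(\Pi;Y\mid X)\ge c_0\log n.$$

*Here $\Pi$ consists of the messages and the public coins.*

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $M\ge1$, Algorithm 1 satisfies*

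$$\mathbb E\,\mathrm{Reg}^T\le c\,\Phi\big(\lceil H\Delta/M\rceil\big)\tag{6}$$

*in each of the following cases.*

*(i) Assumption 3 holds, messages have $b$ bits, and $H=\lceil\kappa^2/b\rceil$.*

*(ii) Messages have $q$ real numbers and $H=\lceil N/q\rceil$. On a fixed known graph, one may take $q=H=1$.*

*(iii) Messages have one bit and $H=\lceil c_N\log\log(16T)\rceil$, where $c_N$ depends only on $N$.*

Longer messages cannot improve the case $H=1$.

**Theorem 2.** *Let $D\ge1$. Suppose that, for two distinct agents $i,j$, no $D-1$ consecutive steps contain a journey from $j$ to $i$. Assume $\tau=\lceil D/M\rceil\le T$. Take the logistic loss $Q(z;y)=GU\log(1+e^{-yz/(UR)})$, which satisfies Assumption 3 with $\kappa=1$. For every algorithm, even with unlimited messages, some data of dimension $O(T)$ satisfying Assumption 2 give*

$$\mathbb E\,\mathrm{Reg}^T\ge c\,\Phi(\tau).$$

Below, minimax regret refers to the worst case over the stated losses and over data of any dimension.

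**Corollary 1.** *Up to absolute constants, and provided that the argument of $\Phi$ is at most $T$, the minimax regret is*

- *$\Phi(\lceil\Delta/M\rceil)$ on every fixed strongly connected digraph of diameter $\Delta$;*
- *$\Phi(\lceil NB/M\rceil)$ in the worst case over $B$-connected networks with $N\ge3$ agents.*

*This holds under Assumption 2 with unlimited messages, and under Assumptions 2 and 3 with any message length $b\ge\kappa^2$.*

Without smoothness, finite messages change the rate.

**Theorem 3.** *Fix $N,M,b$ and the constants of Assumption 2. Take the hinge loss $Q(z;y)=C(UR/128-yz)^+$. For all sufficiently large $T$, every network, and every algorithm with $b$-bit messages, some data of dimension $O(T)$ satisfying Assumption 2 give*

$$\mathbb E\,\mathrm{Reg}^T\ge\begin{cases}c\,GU\sqrt{\dfrac{T\log\log T}{NMb}},&\lambda=0,\\[3mm] c\,\dfrac{G^2}{\lambda}\,\dfrac{\log T\,\log\log T}{NMb},&\lambda>0.\end{cases}$$

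*For fixed $\Delta$, Theorem 1(iii) matches both rates in $T$.*

*Remark 3.* The hinge loss is uniformly within $1/T$ of a differentiable convex $C$-Lipschitz loss, and this substitution changes the regret by at most $2$. So when $\lambda=0$, differentiability and bounded gradients cannot yield a uniform, dimension-free $O(\sqrt T)$ bound with the four-byte messages counted in [1].

### 4.2. Complexity Analysis

#### 4.2.1. Time Complexity

An agent makes one parameter update per block, at a cost linear in its number of features. Apart from sampling and forwarding bits, Routine A needs one inner product, one norm, and a constant number of evaluations of $F_1$ and $F_2$.

#### 4.2.2. Space Complexity

An agent stores a constant number of local parameter and feature vectors. Routine A adds a constant number of counters and the current message.

#### 4.2.3. Communication Complexity

In Theorem 1(i), each link carries at most $bMT$ bits in total. Taking $b=1$ increases the bound by a factor of at most $\lceil\kappa^2\rceil$ over the case $H=1$.

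## 5. Examples

Both examples are analytical.

*Logistic regression.* The loss $\log(1+e^{-yz})$ used in the experiments of [1] has $C=1$ and $\kappa=\max(1,UR)$. Fix $R$ and $\lambda>0$, and take $U=R/\lambda$. On every $B$-connected network, one-bit messages give expected regret $O(\lceil NB/M\rceil\log T)$ against the unconstrained optimum. This holds even for $M=1$, and no edge weights are involved.

*Bias of truncated consensus.* Take two agents with mixing weights $3/4$ on the diagonal and $1/4$ elsewhere. Let $x_{t,1}=1$, $x_{t,2}=0$, and $U=1$. Use the logistic loss, with independent labels equal to $1$ with probability $2/3$.

After $M$ consensus steps, agent 1 in DFOG estimates the inner product by $\beta\omega_1$, where $\beta=1+2^{-M}$. With the step sizes prescribed in [1], which satisfy $\sum\mu_t=\infty$ and $\sum\mu_t^2<\infty$, its update is a Robbins–Monro iteration. It converges to the unique root of

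$$(1+e^{-\beta\omega})^{-1}+\lambda\omega=2/3.$$

The expected cost is minimized only at the root for $\beta=1$, which is different and lies in $(0,1)$. The expected regret (1) is therefore linear in $T$ for every fixed $M$.

## 6. Conclusions

For online learning with distributed features, the network enters the minimax regret through the number of samples that arrive while information crosses it. For smooth losses, a constant number of bits per message is as good as unlimited communication, up to a constant factor. For nonsmooth losses, finite messages act like an additional delay of order $\log\log T$.

Our guarantees hold in expectation, for data fixed in advance, and use a common seed. For nonsmooth losses with finite messages, we have determined the dependence on $T$ but not the joint dependence on $N$ and $\Delta$.

## Appendix

### Proof of Lemma 1

If $\tau>T$, the regret is at most $T\le\Phi(T)/\log2\le\Phi(\tau)/\log2$. So assume $\tau\le T$, which gives $\nu\ge1$.

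Let $u$ attain the minimum in (1), put $\Gamma_k=\|w_k-u\|^2$, and let $K\le\lceil T/\tau\rceil$ be the number of blocks. For the analysis, complete the routine for all $K$ samples. Updates with index $k>K-2$ are never played, so we may use the step sizes $\mu'_k=\mu_{\min(k,K-2)}$.

The product of the local unit balls contains $u$, and projection onto it is nonexpansive. With $d_0=0$, this gives

$$\langle d_k,w_{k+1}-u\rangle\le\frac{\Gamma_{k+1}-\Gamma_{k+2}}{2\mu'_k}+\frac{\mu'_k}2\|d_k\|^2,$$

$$\langle d_k,w_k-w_{k+1}\rangle\le\frac{\mu'_{k-1}}2\big(\|d_k\|^2+\|d_{k-1}\|^2\big).$$

The difference $1/\mu'_k-1/\mu'_{k-1}$ equals $\lambda\tau/2$ for $1\le k\le K-2$ and vanishes afterward. Also, $n_{k+1}\ge\tau$ for $k\le K-2$. Summing the two inequalities yields

$$\sum_{k\le K}\langle d_k,w_k-u\rangle\le\frac\alpha2+\sum_{k\le K}\Big(\frac\lambda4n_k\Gamma_k+\frac32\mu_{k-2}\|d_k\|^2\Big).\tag{A.1}$$

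Set $n_k=0$ and $d_k=0$ for $k>K$. Let $\mathcal F_k$ be generated by the first $k$ sample indices and routine calls. The extent of block $k$ is $\mathcal F_{k-1}$-measurable. Its starting time and the vector played in it are $\mathcal F_{k-2}$-measurable.

Put $S_k=P(w_k)+\lambda\Gamma_k/4$, and let $\mathrm{Reg}_k$ be the regret against $u$ in block $k$. Average (3) over the uniform sample, and use $2\langle w_k,w_k-u\rangle=\|w_k\|^2-\|u\|^2+\Gamma_k$. We obtain

$$\mathbb E[\langle d_k,w_k-u\rangle\mid\mathcal F_{k-1}]\ge\mathrm{Reg}_k+n_k\big(S_k+\lambda\Gamma_k/4-2/T\big),\tag{A.2}$$

$$\mathbb E[\|d_k\|^2\mid\mathcal F_{k-1}]\le3n_k^2\big(V+VP(w_k)+\lambda^2\Gamma_k+\lambda^2\big)\le n_k^2(6V+12VS_k).$$

Since $\max(\tau,\ell)^2\le\tau^2+\ell^2$, we have $\mathbb E[n_k^2\mid\mathcal F_{k-2}]\le2\tau^2$. We also have $\mathbb E[n_k^2\mid\mathcal F_{k-2}]\le2\tau\,\mathbb E[n_k\mid\mathcal F_{k-2}]$. Indeed, $n_k\ge\tau$ if at least $\tau$ rounds remain at the start of the block, and $n_k\le\tau$ otherwise. Hence

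$$\mathbb E\|d_k\|^2\le12V\tau^2+24V\tau\,\mathbb E[n_kS_k].$$

Insert this and (A.2) into (A.1). The terms $\mathbb E[n_kS_k]$ can be dropped because $36V\tau\mu_{k-2}\le1$. Thus

$$\mathbb E\,\mathrm{Reg}^T\le\frac\alpha2+2+18V\tau^2\Big(\frac2\alpha+\int_0^{T/\tau}\frac{ds}{\alpha+\lambda\tau s/2}\Big)\le21V\tau\nu+\frac{36V\tau}\lambda\log\Big(1+\frac{\lambda T}{\tau\nu}\Big).$$

Put $\varrho=\lambda\sqrt{T/\tau}$. Then $\tau\nu=(\tau/\lambda)\min(\varrho,1)\le\Phi(\tau)/\log2$. Moreover, $\lambda T/(\tau\nu)=\max(\varrho,\varrho^2)$, so the logarithm is at most $2\log(1+\varrho)$. The total is at most $(21/\log2+72)V\Phi(\tau)\le103V\Phi(\tau)$. For $\lambda=0$, the same calculation holds with each expression replaced by its limit. ∎

### Proof of Lemma 2

Both functions satisfy $|F|\le1$ on $[0,1]^3$. By the chain rule, their third partial derivatives are bounded by $c\kappa^3$.

Fix $l$, put $\delta_j=Z_j-\bar Z$, and expand $W_l$ around $\bar Z$. The constant terms cancel because $2-3+1=0$. The linear terms cancel because $\sum_j\delta_j=0$. The same identity gives $\sum_{j<k}\mathcal H(\delta_j+\delta_k)=2\sum_j\mathcal H(\delta_j)$ for every quadratic form $\mathcal H$, so the quadratic terms cancel too. Taylor's theorem leaves

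$$|W_l|\le c\kappa^3\max_j\|Z_j-p\|^3.$$

Hoeffding's inequality gives $\mathbb E\|Z_j-p\|^6\le c(2^lm)^{-3}$. Since $m\ge\kappa^2$, it follows that $\mathbb EW_l^2\le c\,8^{-l}$. Therefore

$$\mathbb E\widehat F^2\le18+2\sum_l\mathbb EW_l^2/\pi_l\le c.$$

Let $f_l$ be the expectation of $F$ at an average of $2^lm$ copies of $Z$. Then $f_l\to F(p)$, and

$$\mathbb EW_l=(2f_{l+2}-f_{l+1})-(2f_{l+1}-f_l).$$

The series telescopes to $\mathbb E\widehat F=\lim_l(2f_{l+1}-f_l)=F(p)$. ∎

### Proof of Theorem 1

Put $\tau_0=\lceil H\Delta/M\rceil$. By Lemma 1 and the properties of $\Phi$, it suffices to verify Definition 1 with $\tau\le c\tau_0$ and $V\le c$.

*(i)* Routine A runs $3(2+2^{l+2})$ groups of $m$ floods, and each group fits in $\tau_0$ rounds. Since $\sum_l4^l\pi_l<\infty$, we get $\mathbb E\ell^2\le c\tau_0^2$. Lemma 2 gives

$$\mathbb Eg=F_1(p)x+6F_2(p)\omega,\qquad\mathbb E\|g\|^2\le c(1+\|\omega\|^2).$$

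Take $P(\omega)=\frac32\|\omega\|^2\mathbf 1\{\|\omega\|>2\}$. The second inequality of (3) follows. For the first, there are two cases.

If $\|\omega\|\le2$, then $\sum_i|z_i|\le\|\omega\|\|x\|\le2$, so $F_1(p)=Q'(z;y)$. Moreover, $F_2(p)>0$ only if $\|\omega\|>1$, and then $\langle\omega,\omega-u\rangle\ge0$. Convexity gives (3).

If $\|\omega\|>2$, then $F_2(p)=1$, $\langle\omega,\omega-u\rangle\ge\|\omega\|^2/2$, and $\|\omega-u\|\le\frac32\|\omega\|$. Hence

$$\langle\mathbb Eg,\omega-u\rangle-Q(z;y)+Q(\langle u,x\rangle;y)\ge3\|\omega\|^2-3\|\omega\|\ge P(\omega).$$

*(ii)* Routine B returns an exact subgradient within $2\tau_0$ rounds. Take $P=0$ and $V=1$.

*(iii)* The integers in Routine C have $O(\log(NT))$ bits. By Lemma 3(i), one run takes at most $H$ floods for a suitable $c_N$. Thus $\ell\le(2l+1)\tau_0$, and $\mathbb E\ell^2\le c\tau_0^2$.

Conditionally on $\xi$,

$$\Pr(\sigma_r\ne\sigma)\le\binom{2r+1}{r+1}100^{-r-1}\le25^{-r}.$$

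So $2^r\mathbf 1\{l\ge r\}(\sigma_r-\sigma_{r-1})$ has second moment at most $200(2/25)^r$, and the $L^2$ norms of these terms are summable. It follows that $\mathbb Es^2\le c$ and $\mathbb E[s\mid\xi]=\lim_r\mathbb E[\sigma_r\mid\xi]=\sigma$.

Averaging over $\xi$ gives $\mathbb Es=Q'(\hat z;y)$. Since $|\hat z-z|\le1/T$, convexity and the Lipschitz bound give (3) with $P=0$. ∎

### Proof of Theorem 2

Repeating a random sign throughout a block is a standard device for delay lower bounds [8, 6]. Here we hide the sign in the correlation between two agents' features, and add samples that cancel the gradient of the regularizer.

*Construction.* Let $K=\lfloor T/\tau\rfloor$. Use $K$ blocks of length $\tau$ and a shorter, possibly empty, block $K+1$. Agent $j$ owns the coordinate vector $e_0$, and agent $i$ owns $e_1,\dots,e_{K+1}$. The other agents see zero features, and all labels are $1$. Put

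$$\gamma=\tfrac18\tanh\tfrac1{64},\qquad\nu=\min(\sqrt K,1/\lambda),\qquad\rho_k=\frac\gamma{\nu+\lambda k}\ \ (k\le K),\qquad\rho_{K+1}=0.$$

Then $\sum_k\rho_k^2\le\gamma^2\min(K/\nu^2,1/(\lambda\nu))\le\gamma^2$. Draw independent uniform signs $\sigma_k$, and define

$$r_k=\frac{e_0}{16}+\sum_{l<k}\sigma_l\rho_le_l,\qquad u=r_{K+1},\qquad v_k=\lambda r_k+\gamma e_0.$$

We have $\|r_k\|\le1$ and $\|v_k\|\le1/8$. Since $8/(1+e)>2$, some $\beta_k\in[0,8]$ satisfies $\beta_k/(1+e^{\beta_k\langle v_k,r_k\rangle})=2$.

In each round of block $k$, independently choose $x_t=\beta_kv_k$ or $x_t=\xi_t(e_k-\sigma_ke_0)/2$ with equal probability. Here $\xi_t$ is a fresh uniform sign.

Write $\phi(z)=\log(1+e^{-z})$ and $\psi(z)=(\phi(z)+\phi(-z))/2$. Given the signs $\sigma$, the expected cost in block $k$ is

$$\bar L_k(w)=\tfrac12\phi(\beta_k\langle v_k,w\rangle)+\tfrac12\psi\big(\langle e_0-\sigma_ke_k,w\rangle/2\big)+\tfrac\lambda2\|w\|^2.$$

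Since $\psi'(z)=\frac12\tanh(z/2)$,

$$\nabla\bar L_k(r_k)=-v_k+\gamma(e_0-\sigma_ke_k)+\lambda r_k=-\gamma\sigma_ke_k.$$

*Cost of the algorithm.* By convexity, $\bar L_k(\omega_t)\ge\bar L_k(r_k)-\gamma\sigma_k\langle\omega_t,e_k\rangle$.

Fix all randomness other than $\sigma_k$. No observation before block $k$ depends on $\sigma_k$, and within the block only those of agent $j$ do. Whenever agent $i$ chooses a parameter in this block, at most $(\tau-1)M\le D-1$ steps of the block have elapsed. So $\langle\omega_t,e_k\rangle$ does not depend on $\sigma_k$. Averaging over $\sigma_k$ first gives $\mathbb EL_t(\omega_t)\ge\mathbb E\bar L_k(r_k)$.

*Cost of the comparator.* The vector $u-r_k$ is orthogonal to $r_k$ and $v_k$, and $\psi''\le1/4$. Hence

$$\bar L_k(u)-\bar L_k(r_k)\le-\gamma\rho_k+\frac{\rho_k^2}{64}+\frac\lambda2\sum_{l\ge k}\rho_l^2.$$

The right side vanishes for $k=K+1$. Summing over all rounds,

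$$\mathbb E\,\mathrm{Reg}^T\ge\tau\sum_{k\le K}\rho_k\Big(\gamma-\rho_k\Big(\frac1{64}+\frac{\lambda k}2\Big)\Big)\ge\frac{\gamma^2\tau}2\sum_{k\le K}\frac1{\nu+\lambda k}.$$

Because $\lambda\le1\le\nu\le\sqrt K$, the last sum is at least

$$\frac12\int_0^K\frac{ds}{\nu+\lambda s}\ge\frac{\log(1+\lambda\sqrt K)}{2\lambda},$$

which is read as $\sqrt K/2$ when $\lambda=0$. Since $K\ge T/(2\tau)$, the regret is at least $\gamma^2\Phi(\tau)/6$ on average over the random data. Some fixed data sequence therefore satisfies the bound. ∎

### Proof of Corollary 1

The upper bounds are Theorem 1 with $H=1$. On a fixed graph, apply Theorem 2 to two agents at distance $\Delta$.

For $B$-connected networks, take an undirected path whose edges are present only at steps divisible by $B$. A journey between its ends spans at least $(N-2)B+1\ge NB/3$ steps, so Theorem 2 applies. This network also admits the doubly stochastic weights required in [1]. ∎

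### Proof of Theorem 3

*Step 1: many comparisons require many bits.* Suppose that Alice and Bob hold the two sides of $m$ independent pairs $(X_s,Y_s)\sim\mathcal D_n$ and exchange at most $\frac14c_0m\log n$ bits. We claim that, for large $n$, Alice's guesses of the $m$ comparisons have expected error fraction greater than $1/10$.

We use the embedding of Barak et al. [17]. Given one pair, place it at a public uniform position $s$. Sample $X_{<s}$ and $Y_{>s}$ publicly. Alice then samples $X_{>s}$ and Bob samples $Y_{<s}$ privately, from their conditional laws. Running the protocol has information cost

$$\frac1m\sum_s\big[I(\Pi;X_s\mid X_{<s},Y_{\ge s})+I(\Pi;Y_s\mid X_{\le s},Y_{>s})\big].$$

The pairs are independent. So adding $Y_{<s}$ to the first conditioning and $X_{>s}$ to the second cannot decrease either term. By the chain rule, the cost is at most

$$\frac{I(\Pi;X\mid Y)+I(\Pi;Y\mid X)}m\le\frac{c_0}2\log n.$$

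Announcing Alice's guess adds at most two bits of information cost. Lemma 3(ii) now proves the claim.

*Step 2: the data.* Put

$$n=\lfloor\tfrac18\log_2T\rfloor,\qquad\tau=\Big\lfloor\frac{c_0\log n}{8NMb}\Big\rfloor,\qquad h=\frac1{64},\qquad a=\frac h2.$$

Let $J=1$ if $\lambda=0$, and $J=\lfloor\frac12\log_2T\rfloor$ otherwise. Set $t_0=0$ and $t_j=\lfloor2^{j-J}T\rfloor$ for $1\le j\le J$. Epoch $j$ consists of the rounds $t_{j-1}<t\le t_j$, so it has at least $t_j/2$ rounds. Define

$$m_j=\lceil t_j/\tau\rceil,\qquad\rho_j=\begin{cases}1/(2\sqrt{m_j}),&\lambda=0,\\1/(3840\lambda m_j),&\lambda>0.\end{cases}$$

Agent 2 owns a coordinate $e_{\mathrm B}$. Agent 1 owns a coordinate $e_{\mathrm A}$ and the coordinates $e_s$ for $s$ in disjoint sets $\mathcal S_j$ of size $m_j$. The other agents see zero features.

For each $s$, independently draw $(X_s,Y_s)\sim\mathcal D_n$ and put

$$\bar X_s=2^{-n}X_s,\qquad\bar Y_s=2^{-n}(Y_s+\tfrac12),\qquad\delta_s=\tfrac h2(\bar X_s-\bar Y_s),\qquad\sigma_s=\operatorname{sgn}\delta_s.$$

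Then $\sigma_s=1$ exactly when $X_s>Y_s$, and $2^{-n-8}\le|\delta_s|\le a$. Define

$$r_j=\sum_{l<j}\sum_{s\in\mathcal S_l}\rho_l\sigma_se_s,\qquad u=h(e_{\mathrm A}+e_{\mathrm B})+r_{J+1}.$$

Uniformly in $j$, we have $\rho_j=O(\tau/\sqrt T)$. The sum $\sum_jm_j\rho_j^2$ equals $1/4$ if $\lambda=0$ and tends to zero otherwise. So for large $T$,

$$\rho_j\le2^{-n-8},\qquad\|u\|\le1,\qquad96\lambda\|r_j\|\le1,\qquad96\lambda\|r_j\|^2\le a.$$

In each round of epoch $j$, independently draw a uniform $s\in\mathcal S_j$, a uniform sign $\xi$, and a vector $\tilde x$ from the following table.

| $\tilde x$ | Probability |
|---|---|
| $e_{\mathrm A}/2$ | $7/16$ |
| $e_{\mathrm B}/2$ | $7/16$ |
| $\frac{1-\bar X_s}4e_{\mathrm A}+\frac{1+\bar Y_s}4e_{\mathrm B}+\frac12e_s$ | $1/24$ |
| $\big(\frac12+\frac{\xi\rho_j}{2h}\big)e_{\mathrm A}+\frac12e_s$ | $1/24$ |
| $96\lambda r_j$ | $1/24$ |

Let $x_t$ be $\tilde x$ or $-\tilde x/2$ with equal probability, and let $y_t=1$. All these vectors have norm at most $1$.

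*Step 3: wrong signs incur regret.* For every real $z$,

$$\tfrac12(a-z)^++\tfrac12(a+z/2)^+\ge\tfrac14|z-a|+\tfrac34a,$$

with equality if $z\ge0$. So, given the pairs, the expected cost of $w$ in epoch $j$ is at least

$$E_j(w)=\tfrac14\mathbb E|\langle w,\tilde x\rangle-a|+\tfrac34a+\tfrac\lambda2\|w\|^2.$$

Equality holds at $w=u$, because $\langle u,\tilde x\rangle\ge0$ in every row of the table.

Replacing $w_{\mathrm A}$ by $h$ lowers the contribution of the first row by $\frac7{128}|w_{\mathrm A}-h|$. It raises the other rows and the regularizer by at most $(\frac1{48}+\frac1{64})|w_{\mathrm A}-h|$, which is no larger. The same holds for $w_{\mathrm B}$. To bound $E_j(w)$ from below, we may therefore assume $w_{\mathrm A}=w_{\mathrm B}=h$.

Let $w'$ collect the remaining coordinates. Up to an additive constant, $E_j(w)$ then equals

$$\frac1{192m_j}\sum_{s\in\mathcal S_j}\big(|w_s-\delta_s|+\max(|w_s|,\rho_j)\big)+\Big|\frac a{96}-\lambda\langle w',r_j\rangle\Big|+\frac\lambda2\|w'\|^2.$$

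Since $|w_s-\delta_s|\ge|\delta_s|-\sigma_sw_s$, each summand is at least $|\delta_s|+\rho_j\mathbf 1\{\sigma_sw_s\le0\}$. At $u$, it equals $|\delta_s|$.

The last two terms together are at least $a/96-\lambda\|r_j\|^2/2$. At $u$, they exceed this value by exactly $\frac\lambda2\sum_{l\ge j}m_l\rho_l^2$. Hence, for every $w$,

$$E_j(w)-E_j(u)\ge\frac{\rho_j}{192}\cdot\frac{|\{s\in\mathcal S_j:\sigma_sw_s\le0\}|}{m_j}-\frac\lambda2\sum_{l\ge j}m_l\rho_l^2.\tag{A.3}$$

*Step 4: many signs are wrong.* Fix a round $t$ in epoch $j$. Alice simulates agent 1, and Bob simulates all other agents. Treat as public the pairs of earlier epochs, the random choices made in each round of Step 2, and all coins of the algorithm. These are independent of the pairs in $\mathcal S_j$, and they determine every agent's state at the start of the epoch.

During the epoch, Alice can generate her features from the $X_s$, and Bob can generate his from the $Y_s$. They need to exchange only the messages entering or leaving agent 1. These amount to at most $2NMb\,t_j\le\frac14c_0m_j\log n$ bits.

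Alice guesses each $\sigma_s$ by the sign of coordinate $s$ of $\omega_t$. By Step 1, the fraction in (A.3) has expectation at least $1/10$ at $w=\omega_t$. Summing over rounds and using $\lambda m_j\rho_j\le1/3840$,

$$\mathbb E\,\mathrm{Reg}^T\ge\sum_{j=1}^J\Big(\frac{t_j\rho_j}{3840}-\frac\lambda2t_jm_j\rho_j^2\Big)\ge\frac1{7680}\sum_{j=1}^Jt_j\rho_j.$$

For large $T$, we have $m_j\le2t_j/\tau$. The right side is then at least $c\sqrt{\tau T}$ if $\lambda=0$, and at least $cJ\tau/\lambda$ otherwise. Finally, $\tau\ge c\log\log T/(NMb)$ for large $T$. This proves the stated bounds on average over the data, and hence for some fixed data sequence. ∎
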